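# A Short Derivation of Non-Linear Age-of-Information for an Energy Harvesting Transmitter with Poisson Arrivals and Negligible Service Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The freshness of the data sent by an energy harvesting sensor depends on both its buffer and its battery. For Poisson status and energy arrivals, with energy arriving faster and service time negligible, Zheng, Zhou, Jiang and Niu obtained closed forms for three measures of the age of information (AoI): its average, its average exponential penalty and its threshold violation probability. Their formulas cover the First-Come-First-Served (FCFS) and Last-Come-First-Served (LCFS) disciplines. This paper gives a short proof of all six formulas, for every finite battery capacity $B\ge1$ and every finite buffer capacity $K$ (with $K\ge1$ under LCFS). For each discipline, a sample-path argument identifies the stationary AoI, in distribution, with an explicit sum of exponential waiting times. The formulas then follow from elementary integrals and geometric sums. The peak AoI, the sojourn time and the rate of valid updates are not needed.

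**Index Terms.** Age of information, energy harvesting, queuing theory, time reversal.

## I. Introduction

A remote monitor is useful only while its knowledge of the source is recent. The *age of information* (AoI) [1] measures this by
$$\Delta(t)=t-U(t),$$
where $U(t)$ is the latest generation time among the packets delivered by time $t$. Since the cost of stale data need not be proportional to its age, performance is often measured by the time average of a penalty $g(\Delta(t))$ [2].

An energy harvesting transmitter must also wait for energy before it can send. Zheng, Zhou, Jiang and Niu [3] study such a transmitter with a finite buffer and a finite battery. Their main result [3, Theorems 1–6] gives the average linear, exponential and step penalties under FCFS and LCFS when service time is negligible. Their proof follows the *valid updates*, which are the packets whose delivery lowers the AoI. For each discipline it finds the rate of these packets and the joint law of a sojourn time and an adjacent inter-arrival or inter-delivery time. It then deduces the law of the peak AoI and integrates. Most of the effort goes into the joint laws [3, Appendices B and D].

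We know of no other derivation of these formulas for general buffer and battery capacities. Ref. [4] gives the general relation among the laws of the AoI, the peak AoI and the sojourn time. Refs. [5] and [6] apply stochastic hybrid systems to energy harvesting transmitters that hold at most one status packet.

The two ideas used here have precedents. The first is time reversal, a classical tool in queuing theory [7], [8]. Rizk and Le Boudec [9, Section IV-C] use it in a multi-server model to express the age just after a delivery as the time to a specified departure of the reversed chain, and then apply Palm inversion. The second is that the AoI exceeds $x$ exactly when nothing generated in the last $x$ time units has been delivered. This observation appears in [10, Lemma 2]. Refs. [11, Eq. (20)] and [12, Eq. (12)] use it, in other queuing models, to equate the stationary AoI in law with a forward waiting time.

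This paper shows that, in the model of [3], these ideas give the law of the AoI with no computation. It makes three contributions:

1. Under FCFS, for $B\ge1$, the AoI is shown to be a mixture of Erlang variables, with one extra exponential term on the event that the battery is full (Lemma 1). Reversing time removes the need to track blocked packets.
2. Under LCFS, for $B,K\ge1$, the AoI is shown to be distributed as the wait for one status packet, plus the wait for one energy packet if the battery is then empty (Lemma 2).
3. The six formulas of [3] and their infinite-buffer versions are deduced from these two lemmas. No result of [3] is used.

Ref. [3] also gives a numerical method for the average peak AoI with exponential service times. That separate problem is not treated here.

Section II sets up the model. Section III states the results, Section IV works through an example, and Section V concludes. The proofs are in the appendices.

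## II. System Model

### A. Status Update Model

Status packets are generated by a Poisson process of rate $\lambda>0$. A delivery takes no time and consumes one energy packet. It occurs as soon as a status packet and an energy packet are both present. Up to $K$ status packets can wait in a buffer.

Under FCFS, the oldest waiting packet is sent first, and an arrival that can be neither sent nor stored is dropped. Under LCFS, the newest waiting packet is sent first, and an arrival at a full buffer pushes out the oldest one.

### B. Energy Model

Energy packets arrive in an independent Poisson process of rate $r>\lambda$. The battery holds $B$ of them, and any excess is lost. Both capacities are finite, except in Section III-C.

We take $B\ge1$, with $K\ge0$ under FCFS and $K\ge1$ under LCFS. These ranges are implicit in [3]. If $B=0$, all energy is discarded. If $K=0$, the two disciplines coincide and the FCFS formulas apply.

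Let $S(t)$ be the number of waiting status packets minus the number of stored energy packets. At most one of these two numbers is positive. Hence, as in [3], $S(t)$ is a birth-and-death chain on $\{-B,\dots,K\}$ with upward rate $\lambda$ and downward rate $r$. Put
$$\theta=\lambda/r,\qquad \kappa=\theta^{K+1},\qquad Z=\theta^{-B}-\theta^{K+1}.$$
The detailed balance equations $\lambda\pi_i=r\pi_{i+1}$ give the stationary law and its tail:
$$\pi_i=\frac{(1-\theta)\theta^i}{Z},\qquad h_n:=\sum_{i=n}^{K}\pi_i=\frac{\theta^n-\kappa}{Z}\quad(0\le n\le K).\tag{1}$$
A stationary Markov chain that satisfies detailed balance is reversible: $S(-t)$ and $S(t)$ have the same law as processes [8, Theorem 1.3].

### C. Objective Functions

The average penalty is
$$C=\lim_{T\to\infty}\frac1T\int_0^T g(\Delta(t))\,dt .$$
Just after a status packet arrives at a full battery, the buffer is empty, $S(t)=1-B$ and $\Delta(t)=0$. The system regenerates at these instants, and the cycles have finite mean because the chain is positive recurrent. Such a regenerative process has a stationary version, and its time averages converge almost surely to the stationary expectations [13, Chapter VI].

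We therefore work with the stationary system on the whole time axis, and write $S=S(0)$, $S^+=\max\{S,0\}$ and $\Delta=\Delta(0)$. Then $C=\mathbb E[g(\Delta)]$ for every locally integrable $g$ that is non-negative or satisfies $\mathbb E|g(\Delta)|<\infty$.

The penalties considered in [3] are:

1. the linear function $g_0(x)=x$;
2. the exponential function $g_\alpha(x)=\alpha^{-1}(e^{\alpha x}-1)$, with $\alpha<\lambda$ and $\alpha\ne0$;
3. the step function $\mathbf 1\{x\ge\beta\}$, with $\beta\ge0$.

The laws of $\Delta$ found below have no atoms, so the third penalty has average $\mathrm P\{\Delta>\beta\}$. The first two both equal $\int_0^x e^{\alpha u}\,du$, so that
$$\mathbb E[g_\alpha(\Delta)]=\int_0^\infty e^{\alpha\beta}\,\mathrm P\{\Delta>\beta\}\,d\beta ,\tag{2}$$
including at $\alpha=0$.

## III. Negligible Service Time Regime

All statements below concern the model of Section II, with independent Poisson arrivals, $0<\lambda<r$, zero service time and $B\ge1$. The theorems carry the same numbers as in [3]. We write $\overset{d}{=}$ for equality in law, and $\Phi_m(y)=\sum_{i=0}^m y^i/i!$.

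### A. FCFS Discipline

**Lemma 1.** *Let $X$ be exponential with rate $\lambda$ and let $Y_0,Y_1,\dots$ be exponential with rate $r$, all independent of each other and of $S$. For FCFS with $K\ge0$,*
$$\Delta\overset{d}{=}Y_0+Y_1+\dots+Y_{S^+}+\mathbf 1\{S=-B\}\,X.\tag{3}$$

**Proof:** See Appendix A. ∎

The capacities enter (3) only through the weights (1) of the mixture. The lemma determines the average of every penalty admitted in Section II-C. For the three penalties listed there, it gives the following.

**Theorem 1.** *For FCFS with $K\ge0$, the average AoI is*
$$C=\frac1\lambda+\frac{\theta}{rZ}\left[-K\theta^K+\frac{1+\theta^{K-1}-3\theta^K+\theta^{K+1}}{1-\theta}\right].\tag{4}$$

**Theorem 2.** *For FCFS with $K\ge0$, let $\alpha<\lambda$ and $\alpha\ne0$. If $\alpha\ne r-\lambda$, the average exponential penalty is*
$$C=\frac1{\lambda-\alpha}+\frac{r}{\alpha Z}\left[\frac{\theta^{K+2}}{\lambda-\alpha}+(1-\theta)\frac{1-\left(\frac{\lambda}{r-\alpha}\right)^{K+1}}{r-\alpha-\lambda}-\frac1{r-\alpha}\right].\tag{5}$$
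*If $\alpha=r-\lambda$, it is*
$$C=\frac1{\lambda-\alpha}+\frac1{rZ}\left[\frac{\theta^{K+2}-2\theta+1}{(2\theta-1)(1-\theta)}+\frac K\theta\right].\tag{6}$$

**Theorem 3.** *For FCFS with $K\ge0$, the average step penalty with threshold $\beta\ge0$ is*
$$C=e^{-\lambda\beta}+\frac{e^{-r\beta}}{Z}\left[\Phi_K(\lambda\beta)-\theta^{K+1}\Phi_K(r\beta)\right]+\frac{\theta^{K+1}e^{-\lambda\beta}-e^{-r\beta}}{Z}.\tag{7}$$

**Proof of Theorems 1–3:** See Appendix B. ∎

### B. LCFS Discipline

Let $X$ now be the time of the first status arrival after $0$, and let $N$ be the number of energy arrivals in $(0,X)$. Let $Y$ be the time from $X$ to the next energy arrival. Then $X$ is exponential with rate $\lambda$, and given $X=u$, the count $N$ is Poisson with mean $ru$. By the memoryless property, $Y$ is exponential with rate $r$, and $S$, $(X,N)$ and $Y$ are independent.

**Lemma 2.** *For LCFS with $K\ge1$,*
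$$\Delta\overset{d}{=}X+\mathbf 1\{N\le S\}\,Y.\tag{8}$$

**Proof:** See Appendix C. ∎

With unlimited energy the AoI would be distributed as $X$. Thus a shortage of energy adds at most one energy waiting time, however long the backlog is.

**Theorem 4.** *For LCFS with $K\ge1$, the average AoI is*
$$C=\frac1\lambda+\frac1{rZ}\left[\frac{(1-\theta)\theta^{K+1}}{(1+\theta)^{K+1}}-\theta^{K+1}+\theta\right].\tag{9}$$

**Theorem 5.** *For LCFS with $K\ge1$, $\alpha<\lambda$ and $\alpha\ne0$, the average exponential penalty is*
$$C=\frac1{\lambda-\alpha}+\frac{\lambda}{(r-\alpha)^2Z}\left[1+\left(\frac{\lambda}{\lambda+r-\alpha}\right)^{K+1}\frac{r-\lambda}{\lambda-\alpha}-\theta^{K+1}\frac{r-\alpha}{\lambda-\alpha}\right].\tag{10}$$

**Theorem 6.** *For LCFS with $K\ge1$, the average step penalty with threshold $\beta\ge0$ is*
$$\begin{aligned}C=e^{-\lambda\beta}+\frac{e^{-(r+\lambda)\beta}}{Z}\bigg\{&\frac{\theta^{K+2}}{1-\theta}e^{\lambda\beta}+\left(K+\frac{1-2\theta}{1-\theta}\right)\left(e^{\lambda\beta}-\Phi_K(\lambda\beta)\right)\\&+\lambda\beta\,\Phi_{K-1}(\lambda\beta)-\frac{\theta^{K+2}}{1-\theta}\Phi_K(r\beta)\bigg\}.\end{aligned}\tag{11}$$

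**Proof of Theorems 4–6:** See Appendix D. ∎

### C. Infinite Buffer

The same arguments recover [3, Corollary 1].

**Corollary 1.** *For $K=\infty$, the average penalties are those in Table I. The exponential row requires $\alpha<\lambda$, and under FCFS it also requires $\alpha<r-\lambda$.*

**Table I.** Average penalties with an infinite buffer.

| Penalty | FCFS | LCFS |
|---|---|---|
| Linear | $\dfrac1\lambda+\dfrac{\theta^{B+2}}{\lambda(1-\theta)}$ | $\dfrac1\lambda+\dfrac{\theta^{B+2}}{\lambda}$ |
| Exponential | $\dfrac1{\lambda-\alpha}+\dfrac{\lambda\theta^B}{(r-\alpha)(r-\lambda-\alpha)}$ | $\dfrac1{\lambda-\alpha}+\dfrac{\lambda\theta^B}{(r-\alpha)^2}$ |
| Step | $e^{-\lambda\beta}+\theta^B(e^{\lambda\beta}-1)e^{-r\beta}$ | $e^{-\lambda\beta}+\theta^B\lambda\beta e^{-r\beta}$ |

**Proof:** Since $\theta<1$, the chain is still positive recurrent and reversible, and (1) holds with $\kappa=0$ and $Z=\theta^{-B}$. The proofs of both lemmas, and of (12) and (15) below, are unchanged. Those two formulas give the last row, and (2) gives the other two rows. ∎

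## IV. Numerical Example

Take $\lambda=1/2$, $r=1$ and $B=K=1$, so that $(\pi_{-1},\pi_0,\pi_1)=(4/7,\,2/7,\,1/7)$. Under FCFS, Lemma 1 gives
$$\mathbb E[\Delta]=1+\tfrac17+\tfrac47\cdot2=\tfrac{16}7 .$$
Under LCFS, $\mathrm P\{N=0\}=1/3$ and $\mathrm P\{N=1\}=2/9$, so Lemma 2 gives
$$\mathbb E[\Delta]=2+\tfrac13\cdot\tfrac37+\tfrac29\cdot\tfrac17=\tfrac{137}{63}.$$
These are the values of (4) and (9), respectively.

## V. Conclusions and Future Work

With Poisson arrivals and negligible service time, the closed forms of [3] are evaluations of two identities in law, (3) and (8). The first comes from reversing the queue-length process. The second comes from waiting for the first delivery of a new packet. Both rely on instantaneous service, which makes the state one-dimensional. Whether comparable identities hold for positive service times is left open.

## Appendix A: Proof of Lemma 1

Under FCFS, the chain jumps up exactly when a status packet is accepted, that is, sent or stored. Accepted packets are delivered in order, and at time $0$ precisely the last $S^+$ of them are still waiting. So $\Delta$ is the time since the $(S^++1)$-th most recent upward jump.

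Reversing time preserves the law of the chain, keeps its value at $0$, and turns upward jumps into downward jumps. Hence $\Delta$ has the law of *the time of the $(S^++1)$-th downward jump after $0$*. Downward jumps are the energy arrivals that find the chain above $-B$, and arrivals after $0$ are independent of $S$. There are two cases.

- **$S>-B$.** Status arrivals never lower the chain. Each of the first $S^++1$ energy arrivals therefore finds it at or above $S-S^+=\min\{S,0\}>-B$, and causes a downward jump. The required time is the sum of $S^++1$ energy inter-arrival times.
- **$S=-B$.** Here $S^+=0$. The chain stays at $-B$ until the first status arrival, and the next energy arrival after that causes the first downward jump. The required time is distributed as $X+Y_0$.

Together these cases give (3). ∎

## Appendix B: Proof of Theorems 1–3

*Step penalty.* The right side of (3) exceeds $\beta$ in two disjoint ways. The first is $Y_0+\dots+Y_{S^+}>\beta$, which says that a Poisson process of rate $r$ has at most $S^+$ points in $(0,\beta]$. The second is $S=-B$ and $Y_0\le\beta<Y_0+X$. Thus
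$$\mathrm P\{\Delta>\beta\}=e^{-r\beta}+\sum_{n=1}^K h_n\frac{(r\beta)^n}{n!}e^{-r\beta}+\pi_{-B}\int_0^\beta re^{-ry}e^{-\lambda(\beta-y)}\,dy .$$
The integral equals $(e^{-\lambda\beta}-e^{-r\beta})/(1-\theta)$, and $\pi_{-B}/(1-\theta)=1+\kappa/Z$. Substituting (1) gives
$$\mathrm P\{\Delta>\beta\}=e^{-\lambda\beta}+\frac1Z\left[\kappa e^{-\lambda\beta}-e^{-r\beta}+\sum_{n=0}^K(\lambda^n-\kappa r^n)\frac{\beta^n}{n!}e^{-r\beta}\right],\tag{12}$$
which is (7).

*Linear and exponential penalties.* For any $\alpha<\lambda$, insert (12) into (2) and integrate term by term. The result is $\mathbb E[g_\alpha(\Delta)]=1/(\lambda-\alpha)+J/Z$, where
$$J=\frac{\kappa}{\lambda-\alpha}-\frac1{r-\alpha}+\sum_{n=0}^K\frac{\lambda^n-\kappa r^n}{(r-\alpha)^{n+1}}.\tag{13}$$
It remains to sum the geometric series. At $\alpha=0$,
$$rJ=\theta^K-1+\frac{1-\kappa}{1-\theta}-(K+1)\kappa=-K\theta^{K+1}+\frac{\theta+\theta^K-3\theta^{K+1}+\theta^{K+2}}{1-\theta},$$
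which gives (4).

For $\alpha\ne0$, put $q=\lambda/(r-\alpha)$ and $G=\sum_{n=0}^K\lambda^n/(r-\alpha)^{n+1}$. Then
$$(r-\alpha-\lambda)G=1-q^{K+1},\qquad \alpha\sum_{n=0}^K\frac{\kappa r^n}{(r-\alpha)^{n+1}}=q^{K+1}-\kappa .$$
Using these in (13) and eliminating $q^{K+1}$ yields
$$\alpha J=\frac{\lambda\kappa}{\lambda-\alpha}+(r-\lambda)G-\frac r{r-\alpha}.$$
If $\alpha\ne r-\lambda$, then $G=(1-q^{K+1})/(r-\alpha-\lambda)$, and (5) follows. If $\alpha=r-\lambda$, then $G=(K+1)/\lambda$, so
$$\alpha J=\frac{\theta^{K+2}}{2\theta-1}-1+\frac{(1-\theta)K}{\theta}.$$
Dividing by $\alpha=r(1-\theta)$ gives (6). ∎

## Appendix C: Proof of Lemma 2

Let $\tau$ be the first time at which a packet generated after time $0$ is delivered. Almost surely, $\Delta(x)>x$ if and only if $\tau>x$. By stationarity,
$$\mathrm P\{\Delta>x\}=\mathrm P\{\Delta(x)>x\}=\mathrm P\{\tau>x\},\qquad x\ge0 .$$
It remains to find $\tau$. Just before time $X$, the chain is at $\max\{S-N,-B\}$. There are two cases.

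- **$N>S$.** Since $B\ge1$, this state is negative and the battery is not empty. The packet generated at $X$ is sent at once, so $\tau=X$.
- **$N\le S$.** The battery is empty, so nothing is sent during $[X,X+Y)$. The packet generated at $X$ takes the head of the buffer, and only a newer packet can displace it. The packet sent at $X+Y$ was therefore generated after $0$, so $\tau=X+Y$.

Together these cases give (8). ∎

## Appendix D: Proof of Theorems 4–6

Let $F$ be the event $\{N\le S\}$. Summing over the value of $N$,
$$\mathrm P\{X\in du,\,F\}=\sum_{n=0}^K h_n\,\lambda e^{-(\lambda+r)u}\frac{(ru)^n}{n!}\,du .\tag{14}$$

*Linear and exponential penalties.* Let $\alpha<\lambda$, with $\alpha=0$ allowed. We have $g_\alpha(x+y)=g_\alpha(x)+e^{\alpha x}g_\alpha(y)$, as well as $\mathbb E[g_\alpha(X)]=1/(\lambda-\alpha)$ and $\mathbb E[g_\alpha(Y)]=1/(r-\alpha)$. So Lemma 2 gives
$$\mathbb E[g_\alpha(\Delta)]=\frac1{\lambda-\alpha}+\frac{\mathbb E[e^{\alpha X}\mathbf 1_F]}{r-\alpha}.$$
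Put $p=\lambda/(\lambda+r-\alpha)$. By (14) and (1),
$$Z\,\mathbb E[e^{\alpha X}\mathbf 1_F]=\sum_{n=0}^K\frac{\lambda(\lambda^n-\kappa r^n)}{(\lambda+r-\alpha)^{n+1}}=\frac{\lambda(1-p^{K+1})}{r-\alpha}-\frac{\lambda(\kappa-p^{K+1})}{\lambda-\alpha}.$$
Factoring out $\lambda/(r-\alpha)$ gives (10). At $\alpha=0$ we have $p=\theta/(1+\theta)$, and the same expression is (9).

*Step penalty.* The right side of (8) exceeds $\beta$ either when $X>\beta$, or when $X\le\beta$, $F$ occurs and $Y>\beta-X$. For the second event, multiply (14) by $e^{-r(\beta-u)}$ and integrate over $[0,\beta]$. If $M$ is Poisson with mean $\lambda\beta$, then $\int_0^\beta\lambda e^{-\lambda u}(\lambda u)^n/n!\,du=\mathrm P\{M>n\}$. Hence
$$\mathrm P\{\Delta>\beta\}=e^{-\lambda\beta}+\frac{e^{-r\beta}}{Z}\sum_{n=0}^K\left(1-\theta^{K+1-n}\right)\mathrm P\{M>n\}.\tag{15}$$
To put this in the form (11), let $L=\min\{M,K+1\}$. The sum in (15) equals
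$$\mathbb E\left[\sum_{n=0}^{L-1}\left(1-\theta^{K+1-n}\right)\right]=\frac{\theta^{K+2}}{1-\theta}+\mathbb E\left[L-\frac{\theta^{K+2-L}}{1-\theta}\right].$$
In the last expectation, the event $\{M>K\}$ contributes
$$\left(K+\frac{1-2\theta}{1-\theta}\right)\left(1-e^{-\lambda\beta}\Phi_K(\lambda\beta)\right),$$
and the event $\{M\le K\}$ contributes
$$e^{-\lambda\beta}\left[\lambda\beta\,\Phi_{K-1}(\lambda\beta)-\frac{\theta^{K+2}}{1-\theta}\Phi_K(r\beta)\right].$$
Substituting these into (15) gives (11). ∎
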